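# Optimization Flow Control in a Changing Network: How Slow Is Slow Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Price-based flow control is derived for static networks and used in changing ones, on the understanding that it follows the optimum when the changes are slow. We study how slow they must be if every link and every source is to stay within a fixed tolerance of equilibrium. We consider $n$ sources on an arbitrary topology, with strongly concave utilities and bounded route lengths, rates, marginal utilities and delays. A smoothed dual gradient algorithm settles in $O(\log n)$ steps and follows any drift below a constant times $n^{-1/2}$ per step. We prove that this exponent is optimal. For every $a<1/2$ there are a tolerance and networks in which, under drift $n^{-a}$, no protocol whose sources change their rates gradually or at distinct instants stays within tolerance at all times. These networks have logarithmic utilities, rate limits, and routes of at most three links, and the protocol may be centralized and know the future. Independent fluctuations behave differently. If sources come and go according to independent stationary processes, the same algorithm keeps each link within tolerance with probability close to one, provided the switching rate per source is below a threshold that does not depend on $n$.

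**Keywords—** Optimization flow control, tracking, separation of time scales, asynchronous algorithm, lower bound

## I. Introduction

A flow control algorithm never meets the static network for which it was derived. Capacities and demands move, and in a large network many flows start or stop during each round trip. The usual answer is a separation of time scales: an algorithm that converges faster than its environment changes should remain close to the current optimum. Low and Lapsley [9, Section V-B] state this principle for their price-based algorithm and support it with measurements on three sources, but do not prove it.

For a scheme that is meant to scale, it matters whether "slow" is a condition on each source and link separately, or one that tightens as the network grows. This paper shows that the answer depends on the kind of change. For arbitrary drift the principle fails: the time needed to follow a change can be exponential in the time needed to converge. For independent stationary fluctuations it holds at each link, uniformly in the size of the network.

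### A. Summary

Aggregate utility can be nearly optimal while particular links are overloaded and particular sources starve. We therefore require the optimality conditions to hold, to a tolerance $\varepsilon$ per source, at every source and every link. Route lengths, rates, marginal utilities and delays are bounded, and utilities are uniformly strongly concave. The topology and the number of sources on a link are unrestricted.

Theorem 1 sets the baseline. A smoothed form of the algorithm of [9], using the same signals, settles in $O(\log n)$ steps and tolerates drift of order $n^{-1/2}$. If no route has more than two links, neither bound depends on $n$.

Our first main result, Theorem 2, concerns sources that fluctuate according to independent stationary processes. At any given time after settling, each link is within tolerance with probability at least $1-\varepsilon$. The admissible speed of fluctuation does not depend on $n$, so a fixed fraction of all sources may arrive or depart in every step. No mixing, symmetry or growth condition is needed. The proof shows that each price is approximately determined by a bounded number of sources.

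Our second main result, Theorem 3, shows that the exponent $1/2$ belongs to the problem and not to the algorithm. For each $a<1/2$ and a suitable $\varepsilon$, we construct networks with routes of at most three links in which a single capacity falls once. Along every gradual path of $\varepsilon$-optimal allocations, some source then changes its rate at least $n^a$ times.

Section II defines the problem. Sections III–V present the three theorems, and the Appendices prove them.

### B. Limitations

Theorems 1 and 2 concern the smoothed algorithm, and we do not claim them for the original one. Feedback delays may vary in time, but forward delays are constant. In Theorem 2 the sources' activity is exogenous, so departures that depend on the service received are not covered. Theorem 3 concerns guarantees that hold at all times, and does not exclude a protocol with brief lapses. Our subject is the dependence on $n$. The constants depend poorly on $\varepsilon$, and the tolerance in Theorem 3 is small and depends on $a$.

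### C. Related works

The model comes from [7], [9]. Our link update is a discrete version of the dual algorithm of Kelly, Maulloo and Tan [7], with a particular supply function.

Tracking bounds for time-varying optimization are surveyed in [14]. The closest to our setting are those of Bernstein and Dall'Anese [2] for asynchronous iterations that contract in the maximum or the Euclidean norm. Theorem 1 is a bound of this type, and its two-link case rests on diagonal dominance as in [3]. Such bounds are sufficient conditions for particular algorithms. In the Euclidean case they charge for the total motion of all the data, so they do not give Theorem 2.

Rebeschini and Tatikonda [12] and Shin, Anitescu and Zavala [13] give conditions under which the sensitivity of an optimum decays with distance. Such decay does not by itself control simultaneous perturbations, because the number of nodes may grow faster with distance than their influence decays. Correlation decay for discrete decision problems with random data is studied in [6]. Lin, Shroff and Srikant [8] dispense with time-scale separation for a different question, the stability of the number of flows.

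Large sensitivities are known for max-min fair rates [1], and the exact solution path of a convex program can be exponentially complex [10]. Theorem 3 concerns all gradual paths of approximate solutions. It uses the familiar fact that composing a folding map multiplies oscillations, as in [15]. Its logarithmic bound on settling time is in the spirit of the locality bounds of [5]. To our knowledge, Theorems 2 and 3(a) have no counterpart in this literature.

## II. The tracking problem

### A. Primal problem

There are $n\ge2$ sources. Source $s$ uses the set of links $L(s)$. Link $l$ is used by the set of sources $S(l)$, and $n_l=|S(l)|\ge1$. For rates $x$ and prices $p$, write $x^l=\sum_{s\in S(l)}x_s$ and $p^s=\sum_{l\in L(s)}p_l$. The problem is

$$\max_{x_s\in[m_s,M_s]}\ \sum_sU_s(x_s)\qquad\text{subject to } x^l\le c_l\ \text{ for all } l. \tag{1}$$

The *demand* $f_s(q)$ is the maximizer of $U_s(x)-qx$ over $[m_s,M_s]$. Routes are fixed. Utilities, rate limits and capacities may depend on the time $t\in\mathbb Z$, and we then write $f_s(q;t)$ and $c_l(t)$. An absent source has $m_s=M_s=0$ and is still counted in $n$ and $n_l$.

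### B. Approximate optimality

Fix $\varepsilon\in(0,1)$. Let $p\ge0$, and let $x$ respect the rate limits. Source $s$ is *balanced* if

$$|x_s-f_s(p^s)|\le\varepsilon. \tag{2}$$

Link $l$ is *balanced* if

$$x^l\le c_l+\varepsilon n_l,\qquad\text{and}\qquad x^l\ge c_l-\varepsilon n_l\ \text{ whenever } p_l>\varepsilon. \tag{3}$$

We call $x$ *$\varepsilon$-optimal* if some $p\ge0$ balances all sources and links.

Under the assumptions below, this means that every rate is within $O(\varepsilon)$ of the exact optimum for slightly different capacities. To see this, set to zero all prices that are at most $\varepsilon$, and let $\hat x$ be the resulting demands. Put $\hat c_l=\hat x^l$ where the price is still positive, and $\hat c_l=\max\{c_l,\hat x^l\}$ elsewhere. Then $\hat x$ solves (1) for $\hat c$, with $|\hat x_s-x_s|=O(\varepsilon)$ and $|\hat c_l-c_l|=O(\varepsilon n_l)$. Conversely, rates within $\varepsilon/2$ of the optimum for capacities within $\varepsilon n_l/2$ of $c_l$ are $\varepsilon$-optimal.

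The latitude in the capacities removes a trivial sensitivity. Let $n-1$ sources use links 1 and 2, and let one source use only link 1, all with utility $\log x$. Take $c_2=n-1$ and $c_1=n-1+z$ with $2\le z\le3$. The optimal prices are $1/z$ and $1-1/z$, and the last source receives rate $z$. A relative change of order $1/n$ in $c_1$ thus moves its exact optimal rate by one unit.

### C. Notations and assumptions

We write $[z]^+=\max\{z,0\}$ and $[z]_u^v=\min\{\max\{z,u\},v\}$, and $|f|_\infty$ for the supremum norm of a function. There are constants $\bar L$, $\bar\alpha$ and $M\ge1$ such that the following hold at all times.

**C1:** $|L(s)|\le\bar L$ and $0\le m_s\le M_s\le M$. On $[m_s,M_s]$, the utility $U_s$ is increasing and twice continuously differentiable, with $U_s'\le M$ and $-U_s''\ge1/\bar\alpha$.

**C2:** $\sum_{s\in S(l)}m_s\le c_l\le Mn_l$.

A capacity above $Mn_l$ can be lowered to that value without changing (1). By C1, $f_s$ is nonincreasing and $\bar\alpha$-Lipschitz, and $f_s(q)=m_s$ for $q\ge M$.

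All delays are integers between $0$ and $d$. We call $\varepsilon,\bar L,\bar\alpha,M,d$ the *local parameters*.

## III. Distributed algorithm under arbitrary drift

Put $\eta=\varepsilon/(1+M+2\bar\alpha)$ and

$$\psi(p)=\eta p-M\big([1-p/\eta]^+\big)^2,\qquad \tilde f_s(q;t)=\frac1\eta\int_0^\eta f_s(q+u;t)\,du. \tag{4}$$

Let $d_{ls}$ be the forward delay from $s$ to $l$. Let $b_{ls}(t)$ be the age of the price of link $l$ that source $s$ uses at time $t$. The ages account for feedback that is late, infrequent or out of order.

**Algorithm A: Smoothed Dual Gradient**

*Source $s$'s algorithm.* At each time $t\ge-d$, send at rate

$$x_s(t)=\tilde f_s\Big(\sum_{l\in L(s)}p_l(t-b_{ls}(t));\,t\Big). \tag{5}$$

*Link $l$'s algorithm.* At each time $t\ge0$, set

$$p_l(t+1)=p_l(t)+\gamma\left[\frac{\sum_{s\in S(l)}x_s(t-d_{ls})-c_l(t)}{n_l}-\psi(p_l(t))\right]. \tag{6}$$

The initial prices $p_l(t)$, $-2d\le t\le0$, are arbitrary numbers in $[0,M]$.

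The first term of $\psi$ makes a link forget its past. The second replaces the projection in [9] and keeps prices nonnegative. Both $\psi$ and $\tilde f_s$ have Lipschitz derivatives, which is needed in the proof of Theorem 2.

The network has *drift* at most $\delta$ if, for all $s,l,t$,

$$|f_s(\cdot;t+1)-f_s(\cdot;t)|_\infty\le\delta,\qquad |c_l(t+1)-c_l(t)|\le\delta n_l. \tag{7}$$

**Theorem 1:** Assume C1–C2. There is $\gamma_0>0$, depending only on the local parameters, with the following property. For each $\gamma\in(0,\gamma_0]$ there are $\delta_0,T_0>0$, depending only on $\gamma$ and the local parameters, such that:

(a) If the drift is at most $\delta_0/\sqrt n$, then Algorithm A balances all sources and links at all times $t\ge T_0\log n$.

(b) If $\bar L\le2$ and the drift is at most $\delta_0$, then it does so at all times $t\ge T_0$.

At these times no rate changes by more than $\varepsilon$ in one step.

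**Proof.** See Appendix I. ∎

## IV. Independent arrivals and departures

An arrival changes a demand function abruptly, so (7) does not apply. Even in mean square, a speed of $n^{-1/2}$ would allow only a bounded number of arrivals per step in the whole network. We now separate fluctuation from trend.

**C3:** The sources have mutually independent, strictly stationary state processes $(\omega_s(t))_{t\in\mathbb Z}$. The demand of $s$ at time $t$ is a measurable function $f_s[\omega_s(t),t]$ of its state and the time. Its ages $b_{ls}(t)$ are measurable functions of $\omega_s(t)$. Capacities and initial prices are deterministic, and C1–C2 hold for all values of the states.

The network has *fluctuation* at most $\nu$ if, for all $s,t$,

$$\mathbb E\,\big|f_s[\omega_s(1),t]-f_s[\omega_s(0),t]\big|_\infty^2\le\nu^2. \tag{8}$$

It has *trend* at most $\delta$ if, for all $s,l,t$,

$$\mathbb E\,\big|f_s[\omega_s(0),t+1]-f_s[\omega_s(0),t]\big|_\infty^2\le\delta^2,\qquad |c_l(t+1)-c_l(t)|\le\delta n_l. \tag{9}$$

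For example, let capacities be constant, and let each source alternate between presence and absence in any stationary manner. If each switches with probability at most $\pi$ per step, we may take $\nu=M\sqrt\pi$ and $\delta=0$. Random unresponsive traffic is included by taking $m_s=M_s$.

**Theorem 2:** Assume C1–C3. There are $\gamma_0,\delta_0,T_0>0$, with the same dependence as in Theorem 1, such that the following holds for $0<\gamma\le\gamma_0$. Suppose the fluctuation is at most $\delta_0$ and the trend is at most $\delta_0/\sqrt n$. Then at each time $t\ge T_0\log n$, Algorithm A balances all sources, and for every link $l$,

$$\mathbb P(\text{link } l\text{ is balanced at time } t)\ge1-\varepsilon.$$

**Proof.** See Appendix II. ∎

The bound holds for each link, however it is placed in the network, and not only on average over links.

The difficulty in the proof is that arrivals are finite perturbations. For infinitesimal perturbations, contraction bounds the sum of the squared influences of all sources on one price. Finite perturbations of different sources lead to different linearizations, so that argument is unavailable. We instead linearize all of them around one trajectory, and bound the matrix of remainders by a constant plus a small multiple of the norm being estimated (Lemma 3).

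## V. A limit for all gradual protocols

A step from $x$ to $x'$ is *gradual* if

$$\sum_{s\in S(l)}|x_s'-x_s|\le\varepsilon n_l\qquad\text{for every link } l. \tag{10}$$

Distance between links is measured in the graph that joins two links when some source uses both.

**Theorem 3:** For every $a\in(0,1/2)$ there is $\varepsilon>0$ for which the following networks exist with arbitrarily large $n$. They have $O(\log n)$ links, each used by at least $1/\varepsilon$ sources. Every source has utility $\log x$ on an interval of length at most one. The capacity of one link $l_0$ ranges over an interval $[c^-,c^+]$ of length at most $n_{l_0}$, and all other data are fixed. Conditions C1–C2 hold with $\bar L=3$, $\bar\alpha=9$, $M=4$. Moreover:

(a) Let $x(0),\dots,x(T)$ be a sequence with gradual steps. Suppose each term is $\varepsilon$-optimal for some capacity in $[c^-,c^+]$, the first for $c^+$ and the last for $c^-$. Then some source $s$ has

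$$\sum_{t<T}|x_s(t+1)-x_s(t)|\ge n^a.$$

(b) There is a link $l_1$ at distance $\Omega(\log n)$ from $l_0$ such that any $\varepsilon$-optimal allocation for $c^+$ and any $\varepsilon$-optimal allocation for $c^-$ differ on $S(l_1)$.

The implied constants depend only on $a$.

**Proof.** See Appendix III. ∎

**Corollary 1:** For every $a\in(0,1/2)$ there are $\varepsilon>0$ and arbitrarily large networks as above, with drift at most $n^{-a}$, in which the following is impossible: the allocation is $\varepsilon$-optimal throughout the drift, each source changes its rate at most once per unit time, and every step is gradual. In particular, it is impossible if gradualness is replaced by the requirement that no two sources change their rates at the same instant.

**Proof.** Apply Theorem 3 with an exponent $a'\in(a,1/2)$. Starting at any chosen time, lower the capacity from $c^+$ to $c^-$ in $\lceil n^a\rceil$ equal steps. In this period each rate varies by at most $n^a+2$ in total, which is less than $n^{a'}$ for large $n$. This contradicts Theorem 3(a). A change of a single rate is gradual because $\varepsilon n_l\ge1$. ∎

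**Remarks:**

1. The corollary makes no assumption about information or computation. Since Algorithm A is gradual, no exponent below $1/2$ can serve for all tolerances in Theorem 1(a), or for the trend in Theorem 2. Nor does Theorem 1(b) extend to routes of three links.

2. Suppose information crosses a bounded number of routes per step. By Theorem 3(b), every protocol needs $\Omega(\log n)$ steps to settle in these networks after the capacity jumps. Their settling time is therefore $\Theta(\log n)$, while following the same change gradually takes time of order at least $n^a$.

3. Exact synchrony removes the obstacle. Suppose only capacities drift. Sample them every $T=\lceil T_0\log n\rceil$ steps, run Algorithm A on the sample with fictitious rates, and let all sources adopt the result at the same instant. The allocation in force uses data at most $2T$ steps old, so it is $2\varepsilon$-optimal under drift $\varepsilon/(2T)$. Synchronous jumps thus tolerate drift of order $1/\log n$. Asynchrony, which does not affect static convergence in [9], has an exponential cost for tracking without lapses.

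## VI. Conclusion

Under our assumptions, whether time scales separate depends on how the network changes. Independent stationary fluctuations need only be slow for each source. Arbitrary drift must in general be polynomially slow in the number of sources, with critical exponent $1/2$, if gradual control is to keep every link within tolerance at all times. Routes of at most two links escape this restriction. It remains open whether Theorem 2 holds without smoothing, or when departures depend on the service received.

## Appendix I: Proof of Theorem 1

In Appendices I and II, $C$ denotes constants that depend only on the local parameters. In particular they do not depend on $\gamma$ or on the network. We take $\gamma$ small in terms of the local parameters.

Let $R_{ls}=1$ if $l\in L(s)$, and $R_{ls}=0$ otherwise. Put $\bar R_{ls}=R_{ls}/n_l$ and $A=\bar RR^T$. On price vectors we use the norm $\|z\|^2=\sum_ln_lz_l^2$, which dominates the maximum norm. The matrix $A$ is nonnegative, has unit diagonal and row sums at most $\bar L$, and is self-adjoint for this norm. Hence $\|A\|\le\bar L$. Absolute values and inequalities between vectors or matrices are entrywise.

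Put $P=M/\eta$. A *trajectory* is any solution of (5)–(6) with initial prices in $[0,P]$. Its residual is

$$r_l(t)=\frac{x^l(t)-c_l(t)}{n_l}-\psi(p_l(t)). \tag{11}$$

**Lemma 1:** Along any trajectory:

(a) Prices stay in $[0,P]$, and $|p_l(t+1)-p_l(t)|\le2M\gamma$ for $t\ge0$.

(b) For $t\ge d$, all sources are balanced, and $|x_s(t+1)-x_s(t)|\le C\gamma+|f_s(\cdot;t+1)-f_s(\cdot;t)|_\infty$.

(c) For $t\ge d$, link $l$ is balanced if $|r_l(t)|\le\eta$.

**Proof.** (a) We have $\eta\le\psi'\le\eta+2M/\eta$, so $p-\gamma\psi(p)$ is nondecreasing. Also $\psi(0)=-M$, $\psi(P)=M$, and the fraction in (6) lies in $[-M,M]$. Both claims follow.

(b) By (a), the path price used in (5) is within $C\gamma$ of $p^s(t)$. This gives the second claim. It also gives $|x_s(t)-f_s(p^s(t);t)|\le\bar\alpha\eta+C\gamma\le2\bar\alpha\eta\le\varepsilon$.

(c) If $p_l>\varepsilon$, then $\psi(p_l)\ge0$, so $(x^l-c_l)/n_l\ge-\eta$. If $p_l\le M$, then $(x^l-c_l)/n_l\le\eta+\eta M\le\varepsilon$. If $p_l>M$, then (b) gives $x_s\le m_s+\varepsilon$ on $S(l)$, and C2 gives $x^l\le c_l+\varepsilon n_l$. ∎

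We will compare two trajectories $(x,p)$ and $(x',p')$, whose demands, capacities and ages may differ. Their difference $z=p'-p$ satisfies

$$\begin{aligned}z_l(t+1)&=(1-\gamma g_l(t))z_l(t)+\frac\gamma{n_l}\sum_{s\in S(l)}\xi_s(t-d_{ls})+\gamma e_l(t),\\ \xi_s(t)&=-\beta_s(t)\sum_{k\in L(s)}z_k(t-b_{ks}(t)).\end{aligned} \tag{12}$$

Here $g_l(t)\in[\eta,\eta+2M/\eta]$ and $\beta_s(t)\in[0,\bar\alpha]$ are difference quotients of $\psi$ and $-\tilde f_s$, and

$$\begin{aligned}e_l(t)&=\frac1{n_l}\Big(\sum_{s\in S(l)}u_s(t-d_{ls})-c_l'(t)+c_l(t)\Big),\\ u_s(t)&=x_s'(t)-\tilde f_s\Big(\sum_{k\in L(s)}p_k'(t-b_{ks}(t));t\Big).\end{aligned} \tag{13}$$

Always $|u_s|\le M$. If $s$ has the same ages in both trajectories, then $|u_s(t)|$ is at most the supremum distance between its two demands at time $t$. By the Cauchy–Schwarz inequality,

$$\|e(t)\|^2\le2\sum_l\sum_{s\in S(l)}u_s(t-d_{ls})^2+2\sum_l\frac{(c_l'(t)-c_l(t))^2}{n_l}. \tag{14}$$

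For any coefficients in the stated ranges, the solution of (12) has the form

$$z(t)=z^0(t)+\gamma\sum_{\tau=0}^{t-1}G(t,\tau)e(\tau). \tag{15}$$

Here $z^0$ is the solution with $e=0$ and the given initial values. The vector $G(t,\tau)v$ is the solution with $e=0$ that equals $v$ at time $\tau+1$ and vanishes earlier.

**Lemma 2:** Let $\rho=1-\gamma\eta/2$.

(a) We have $\|z^0(t)\|\le C\rho^t\max_{-2d\le\tau\le0}\|z(\tau)\|$ and $\|G(t,\tau)\|\le C\rho^{t-\tau}$. If $\bar L\le2$, these bounds also hold in the maximum norm.

(b) We have $|G(t,\tau)|\le\exp(\gamma(t-\tau)\bar\alpha A)$.

**Proof.** (a) It suffices to treat $e=0$ and initial values of norm at most one. Let $\mu(t)$ be the largest norm of $z$ at those times in $[t-3d,t]$ where it is defined. In either norm, (12) gives

$$\|z(t+1)-z(t)\|\le C\gamma\max_{0\le j\le2d}\|z(t-j)\|.$$

As in perturbed iterate analysis [11], add the terms still in transit:

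$$\hat z_l(t)=z_l(t)+\frac\gamma{n_l}\sum_{s\in S(l)}\sum_{j=1}^{d_{ls}}\xi_s(t-j).$$

Both $\|\hat z(t)-z(t)\|$ and $\|\hat z(t+1)-z(t+1)\|$ are at most $C\gamma\mu(t)$, and

$$\hat z_l(t+1)=\hat z_l(t)-\gamma g_l(t)z_l(t)+\frac\gamma{n_l}\sum_{s\in S(l)}\xi_s(t).$$

For $t\ge d$, replace each current or delayed value of $z$ on the right by $\hat z(t)$. This yields

$$\|\hat z(t+1)-(I-\gamma H(t))\hat z(t)\|\le C\gamma^2\mu(t),\qquad H=\operatorname{diag}(g)+\bar R\operatorname{diag}(\beta)R^T.$$

The matrix $H$ is self-adjoint for $\|\cdot\|$ with spectrum in $[\eta,C]$, so $\|I-\gamma H\|\le1-\gamma\eta$. If $\bar L\le2$, the same bound holds in the maximum norm, because $H\ge0$ and

$$H_{ll}-\sum_{k\ne l}H_{lk}=g_l+\frac1{n_l}\sum_{s\in S(l)}\beta_s\,(2-|L(s)|)\ge\eta.$$

We claim that $\|\hat z(t)\|\le2\rho^t$ and $\|z(t)\|\le3\rho^t$. For $0\le t\le d$ both norms are at most $1+C\gamma$, so the claim holds. If it holds up to some $t\ge d$, then $\mu(t)\le4\rho^t$. Therefore

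$$\|\hat z(t+1)\|\le\big(2(1-\gamma\eta)+C\gamma^2\big)\rho^t\le2\rho^{t+1},$$

and $\|z(t+1)\|\le2\rho^{t+1}+C\gamma\rho^t\le3\rho^{t+1}$.

(b) Let $\bar z_l(t)=\max_{t'\le t}|z_l(t')|$. With $e=0$, (12) gives $\bar z(t+1)\le(I+\gamma\bar\alpha A)\bar z(t)$. Iterating proves the claim. ∎

**Proof of Theorem 1.** Fix $t\ge d$ and freeze the data at their values at time $t$. With these data and no delays, one iteration maps the cube of prices in $[0,P]$ continuously into itself. It has a fixed point $p^*$ by Brouwer's theorem. The constant sequence $p^*$ is a trajectory for the frozen data under any delays, and its residual is zero.

Compare it with the actual trajectory, using the same ages. By (7) and (13), $|e_l(\tau)|\le2(t-\tau+d)\delta$ for $\tau<t$. Lemma 2(a) then gives, for $t-d\le t'\le t$,

$$\|p(t')-p^*\|\le C\|\mathbf 1\|\Big(\rho^t+\gamma\delta\sum_{j\ge1}\rho^j(j+2d)\Big)\le C\|\mathbf 1\|(\rho^t+\delta/\gamma).$$

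By (5) and (11), $|r_l(t)|$ obeys the same bound with a larger $C$. Now $\|\mathbf 1\|\le\sqrt{\bar Ln}$. When $\bar L\le2$ we may use the maximum norm, in which $\|\mathbf 1\|=1$. In both cases suitable $\delta_0$ and $T_0$ make every $|r_l(t)|$ at most $\eta$. Lemma 1(b),(c) gives all the assertions. ∎

## Appendix II: Proof of Theorem 2

For $T>0$ put $\Gamma_T=T\exp(T\bar\alpha A)$. This nonnegative matrix has norm and row sums at most $Te^{T\bar\alpha\bar L}$. Lemma 2 gives

$$\begin{gathered}\gamma\sum_{\tau<t}\|G(t,\tau)\|\le C,\qquad \gamma\sum_{\tau:\ \gamma(t-\tau)>T}\|G(t,\tau)\|\le Ce^{-\eta T/2},\\ \gamma\sum_{\tau<t:\ \gamma(t-\tau)\le T}|G(t,\tau)|\le\Gamma_T.\end{gathered} \tag{16}$$

The *history* of a source is the entire sequence of its demands and ages. Fix a base trajectory and one alternative history for each source. Let $Z_{li}(t)$ be the change in $p_l(t)$ when source $i$ alone is given its alternative history. The next lemma is deterministic.

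**Lemma 3:** For each $\sigma>0$ there is $N\ge1$, depending only on $\sigma$ and the local parameters, with the following property. Each link $l$ has a set $S_0$ of at most $N$ sources such that

$$\sum_{i\notin S_0}Z_{li}(t)^2\le\sigma^2$$

for all $t$, all base trajectories and all alternative histories.

**Proof.** For a link-by-source matrix $X$, let $\|X\|$ be its operator norm from the Euclidean norm to $\|\cdot\|$. Each row of $X$ has Euclidean norm at most $\|X\|$, and $|X|\le X'$ implies $\|X\|\le\|X'\|$. The matrix $\bar R$ has unit row sums and $\|\bar R\|\le\sqrt{\bar L}$. Put $Q=\sup_t\|Z(t)\|$, which is finite since $|Z_{li}|\le P$. Note that $Z(t)=0$ for $t\le0$.

*Step 1: each column separately.* Column $i$ of $Z$ solves (12) with $|e_l(t)|\le M\bar R_{li}$. Its coefficients depend on $i$, but the bounds (16) do not. Splitting (15) at $\gamma(t-\tau)=T$ gives $Z=Z^{(1)}+Z^{(2)}$, where

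$$|Z^{(1)}(t)|\le M\Gamma_T\bar R,\qquad \sum_ln_lZ^{(2)}_{li}(t)^2\le Ce^{-\eta T}\quad\text{for each } i. \tag{17}$$

*Step 2: a common linearization.* Now take $g_l$ and $\beta_s$ in (12) to be the derivatives of $\psi$ and $-\tilde f_s$ along the base trajectory. Each column of $Z$ solves this one linear system, with a forcing made up of Taylor remainders. The derivatives are $C$-Lipschitz. So the remainder at a link, or at a source $s\ne i$, is at most $C$ times the square of the change in the price it uses. The remainder at source $i$ is at most $M+\bar\alpha\bar LP$.

Let $Y_{li}=Z_{li}^2$, and let the columns of $W$ be the forcings. Since $A\ge I$,

$$Z(t)=\gamma\sum_{\tau<t}G(t,\tau)W(\tau),\qquad |W(t)|\le C\bar R+CA\sum_{j=0}^{2d}Y(t-j). \tag{18}$$

*Step 3: a bound on $Q$.* Write $Y=Y^{(1)}+Y^{(2)}$, where $Y^{(1)}$ keeps the entries with $|Z_{li}|\le2|Z^{(1)}_{li}|$. Then

$$Y^{(1)}\le2P|Z^{(1)}|\le C\Gamma_T\bar R.$$

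The other entries satisfy $|Z_{li}|\le2|Z^{(2)}_{li}|$. Hence $\sum_ln_lY^{(2)}_{li}\le Ce^{-\eta T}$ by (17). Also $\sum_iY^{(2)}_{li}\le Q^2$. For any vector $v$, the Cauchy–Schwarz inequality gives

$$\sum_ln_l\Big(\sum_iY^{(2)}_{li}v_i\Big)^2\le Q^2\sum_iv_i^2\sum_ln_lY^{(2)}_{li}\le Ce^{-\eta T}Q^2\sum_iv_i^2.$$

Thus $\|Y^{(2)}(t)\|\le Ce^{-\eta T/2}Q$. By (18) we can split $W=W^{(1)}+W^{(2)}$, entry by entry, so that

$$|W^{(1)}(t)|\le\Lambda_T:=C(\bar R+A\Gamma_T\bar R),\qquad \|W^{(2)}(t)\|\le Ce^{-\eta T/2}Q. \tag{19}$$

None of the constants $C$ depends on $T$. From (16), (18) and (19),

$$Q\le C\|\Lambda_T\|+Ce^{-\eta T/2}Q.$$

Choosing $T$ so that the last coefficient is at most $1/2$ proves $Q\le C$.

*Step 4: the set $S_0$.* Use (19) again, with $T$ so large that the contribution of $W^{(2)}$ to $Z(t)$ has norm at most $\sigma/4$. Then choose $T'$ so large that the contribution of $W^{(1)}$ from times with $\gamma(t-\tau)>T'$ has norm at most $\sigma/4$.

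What remains of $Z(t)$ is bounded entrywise by $B=\Gamma_{T'}\Lambda_T$. This matrix depends only on the routes, $\sigma$ and the local parameters. Its row sums are at most a number $K$ that depends only on $\sigma$ and the local parameters. Put

$$S_0=\{i:B_{li}>\sigma^2/(4K)\}.$$

Then $|S_0|\le4K^2/\sigma^2$ and $\sum_{i\notin S_0}B_{li}^2\le\sigma^2/4$. The triangle inequality in row $l$ completes the proof. ∎

We use the Efron–Stein inequality [4, Theorem 3.1]. Let $F$ be a square-integrable function of independent random elements, and let $F^{(i)}$ result from replacing the $i$th element by an independent copy. Then $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$.

**Proof of Theorem 2.** Write $|X|_2=(\mathbb EX^2)^{1/2}$. Fix a link $l$, a time $t\ge2d$, an integer $h>2d$ and $\sigma>0$. Take $S_0$ and $N$ from Lemma 3. Let $p(\cdot;\omega)$ be the trajectory generated by the state processes $\omega$. Define

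$$\omega_s'=\omega_s\ \text{ for } s\in S_0,\qquad \omega_s'=\omega_s(\cdot+h)\ \text{ for } s\notin S_0.$$

By independence and stationarity, $p_l(t;\omega)$ and $p_l(t;\omega')$ have the same conditional law given $(\omega_s)_{s\in S_0}$. Lemma 3 and the Efron–Stein inequality bound its variance by $\sigma^2/2$. Hence

$$|p_l(t;\omega)-p_l(t;\omega')|_2\le2\sigma. \tag{20}$$

Next apply (12)–(14) to the trajectories $p(\tau)=p(\tau;\omega')$ and $p'(\tau)=p(\tau+h;\omega)$. Their data differ as follows.

- The capacities of any link $k$ differ by at most $h\delta n_k$.
- A source outside $S_0$ has the same states and ages in both, so $|u_s(\tau)|_2\le h\delta$ by (9).
- A source in $S_0$ may have different ages. Since $h>2d$, Lemma 1(a) bounds every increment of $p'$ by $2M\gamma$. Thus $|u_s(\tau)|_2\le h(\nu+\delta)+C\gamma$ by (8) and (9).

The bounds of Lemma 2 hold for every realization. So (14), (15) and Minkowski's inequality give

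$$|p_l(t+h;\omega)-p_l(t;\omega')|_2\le C\big(\sqrt n\,(\rho^t+h\delta)+\sqrt N\,(h\nu+\gamma)\big). \tag{21}$$

On the other hand, $p_l(t+h;\omega)-p_l(t;\omega)$ is $\gamma$ times the sum of $h$ consecutive brackets in (6). By Lemma 1(a),(b) and (8)–(9), each bracket differs from $r_l(t)$ by at most $Ch(\gamma+\nu+\delta)$ in $|\cdot|_2$. Combining this with (20) and (21),

$$|r_l(t)|_2\le C\,\frac{\sigma+\sqrt n\,(\rho^t+h\delta)+\sqrt N\,(h\nu+\gamma)}{\gamma h}+Ch(\gamma+\nu+\delta). \tag{22}$$

We now choose the parameters in order. Given $\lambda\in(0,1)$, put $\sigma=\lambda^2$. This fixes $N$, which does not depend on $\gamma$. Require

$$\gamma_0\le\min\{\lambda^2/\sqrt N,\ \lambda/(2d+1)\}.$$

For $\gamma\le\gamma_0$, put $h=\lceil\lambda/\gamma\rceil$, so that $h>2d$ and $\lambda\le\gamma h\le2\lambda$. Put $\delta_0=\lambda^2/(h\sqrt N)$. Choose $T_0$ so that $t\ge T_0\log n$ implies $t\ge2d$ and $\sqrt n\rho^t\le\lambda^2$.

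With $\nu\le\delta_0$ and $\delta\le\delta_0/\sqrt n$, (22) gives $|r_l(t)|_2\le C\lambda$. Take $\lambda$ so that $C\lambda\le\eta\sqrt\varepsilon$. Then $\mathbb P(|r_l(t)|>\eta)\le\varepsilon$ by Chebyshev's inequality, and Lemma 1(b),(c) completes the proof. ∎

## Appendix III: Proof of Theorem 3

The network is a chain of stages. Each stage amplifies a price deviation by a factor $g$ and folds it back into its original range, which multiplies the number of its swings by at least $g/8$. Each stage has $8g^2$ times as many copies as the next, so the next cannot disturb it much. The exponent $1/2$ comes from comparing $g$ with $g^2$.

Choose $g=2^r\ge256$, with $r$ even, so large that

$$g/8>(8g^2)^a. \tag{23}$$

Put $\kappa=1/(100g)$. We describe prices by their *levels* $u_l=8g(p_l-1)$. A route of $j$ links whose levels sum to $z$ has price $j+z/(8g)$.

### A. Bundles of sources

A *profile* is an odd, continuous, nondecreasing function $\varphi$ that is constant on $[4g,\infty)$ and whose *height* $|\varphi|_\infty$ is at least one. A *bundle* with profile $\varphi$ will be a set of sources on a common route, all with rate intervals of length $\Delta$. Its *force* at rates $x$ is

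$$\Phi=-|\varphi|_\infty+\frac\kappa\Delta\sum_s(M_s-x_s). \tag{24}$$

Its *nominal rate* is the total rate at which $\Phi=0$. The total rate of a bundle is thus its nominal rate minus $(\Delta/\kappa)\Phi$.

**Lemma 4:** Take a profile $\varphi$ and a route of $j\le3$ links. For all sufficiently small $\Delta$ there is a bundle of $\lfloor2|\varphi|_\infty/\kappa\rfloor$ sources, with utility $\log x$ and rate intervals in $[1/4,3]$, such that the following holds. Whenever the levels on the route sum to $z$ and all rates equal the demands, $|\Phi-\varphi(z)|\le2\kappa$.

**Proof.** For $i=1,\dots,\lfloor2|\varphi|_\infty/\kappa\rfloor$, choose $z_i\in[-4g,4g]$ with $\varphi(z_i)=-|\varphi|_\infty+i\kappa$. The staircase

$$\chi(z)=-|\varphi|_\infty+\kappa\,|\{i:z_i\le z\}|$$

is within $\kappa$ of $\varphi$. Let $q_i=j+z_i/(8g)\in[1/2,7/2]$, and give source $i$ the interval $[1/q_i,\,1/q_i+\Delta]$. Its demand is at the lower limit when the price is at least $q_i$. It is at the upper limit when the price is at most $q_i-13\Delta$. Hence $\chi(z)\le\Phi\le\chi(z+104g\Delta)$. The uniform continuity of $\varphi$ gives the claim. ∎

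### B. The network

Let $z_*=\mu\pi/2$ be the largest odd multiple of $\pi/2$ not exceeding $g/4-1$. Then $\mu\ge g/8$. Write $\bar z=[z]_{-z_*}^{z_*}$, and define the profiles

$$\varphi_0(z)=[z]_{-4}^4,\qquad \varphi_\pm(z)=\bar z\pm\sin\bar z.$$

A *gate* $l\leftarrow I$ consists of a new link $l$ and a bundle on the route $\{l\}\cup I$ with profile $F\cdot[z/\kappa]_{-1}^1$. Here $I$ is a set of one or two earlier links, and the height $F$ is specified below.

Stage 0 consists of a link $v_0$ and a bundle on $\{v_0\}$ with profile $\varphi_0$. For $i=1,\dots,k$, stage $i$ is built as follows. We omit the index $i$ on its auxiliary links.

1. Put $y_0=v_{i-1}$. For $j=1,\dots,r$, add the gates
$$y_j'\leftarrow\{y_{j-1}\},\qquad y_j''\leftarrow\{y_j'\},\qquad y_j\leftarrow\{y_{j-1},y_j''\}.$$
2. Put $w=y_r$, and add the gate $w'\leftarrow\{w\}$.
3. Add a link $v_i$. Add bundles on $\{v_i\}$, $\{v_i,w\}$ and $\{v_i,w'\}$, with profiles $\varphi_0$, $\varphi_+$ and $\varphi_-$ respectively.

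Assign the heights of the gates in reverse order. The height of $l\leftarrow I$ is one more than the sum of the heights of the other bundles through $l$.

Let $D_j$ be that sum for $y_j$, and let $D_0$ be the sum of the heights of the two stage-$i$ bundles through $v_{i-1}$. Since $|\varphi_\pm|_\infty\le g/4$, we have $D_r\le g/2+1$. The gates of $y_j,y_j'',y_j'$ have heights $D_j+1,D_j+2,D_j+3$, so $D_{j-1}=2D_j+4$. Therefore

$$D_0\le g(g/2+5)\le g^2. \tag{25}$$

The list of profiles does not depend on $k$. Choose one $\Delta\le1/4$ for which Lemma 4 applies to all of them. Let $J$ be the largest number of sources in a bundle, and put $\varepsilon=\Delta/J$. Replace each bundle of stage $i$ by

$$N_i=(8g^2)^{k-i}\lceil1/\varepsilon\rceil$$

copies on the same route.

The capacity of a link is the sum of the nominal rates of all copies through it. For $l_0=v_0$, subtract $(\Delta/\kappa)N_0\theta$ from this sum, where $\theta\in[-1,1]$. Thus $c^+$ corresponds to $\theta=-1$ and $c^-$ to $\theta=1$.

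Condition C1 holds with the stated constants by Lemma 4. As the rates vary, the force of a bundle covers $[-|\varphi|_\infty,|\varphi|_\infty-\kappa]$. This interval contains $0$, and for $\varphi_0$ it contains $[-1,1]$. Each capacity therefore lies between the sums of the lower and the upper rate limits on its link, which gives C2.

Every link has at least $1/\varepsilon$ sources, and $c^+-c^-=2\Delta N_0/\kappa\le8N_0/\kappa\le n_{l_0}$. There are $(3r+2)k+1$ links. Finally, for a constant $C_g$ independent of $k$,

$$(8g^2)^k\le n\le C_g(8g^2)^k. \tag{26}$$

### C. Approximate optima

Let $x$ be $\varepsilon$-optimal for some $\theta\in[-1,1]$, and take any prices that certify this. Let $V_i$ be the level of $v_i$, and $W_i$ the level of the link $w$ in stage $i$. Let $\Phi_i$ be the average force of the copies on the route $\{v_i\}$.

**Lemma 5:** We have $|V_0-\theta|\le1/4$. For all $i$, we have $|V_i|\le5/2$ and $|\Phi_i-V_i|\le3\kappa$. For $i\ge1$,

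$$|W_i-gV_{i-1}|\le0.03, \tag{27}$$

$$\sin\bar W_i\ge0.9\ \Rightarrow\ V_i\le-\tfrac14,\qquad \sin\bar W_i\le-0.9\ \Rightarrow\ V_i\ge\tfrac14. \tag{28}$$

**Proof.** By (2) and Lemma 4, the force of each copy is within $2\kappa+(\kappa/\Delta)J\varepsilon=3\kappa$ of the value of its profile. For a link $l$ of stage $i$, put

$$E_l=\sum_{b\text{ through }l}\frac{N(b)}{N_i}\varphi_b(z_b)-\theta\,\mathbf 1\{l=v_0\}.$$

Here bundle $b$ has $N(b)$ copies, profile $\varphi_b$, and level sum $z_b$ on its route. The sum has at most five terms, each with $N(b)\le N_i$. Hence $E_l$ is within $15\kappa$ of $\kappa(c_l-x^l)/(\Delta N_i)$. Also $n_l\le5JN_i$, so

$$\frac{\kappa\,\varepsilon n_l}{\Delta N_i}\le5\kappa. \tag{29}$$

If $u_l\ge-4g$, then $p_l\ge1/2>\varepsilon$. As $20\kappa\le1/8$, condition (3) implies

$$E_l\ge-\tfrac18,\qquad\text{and}\qquad E_l\le\tfrac18\ \text{ if } u_l\ge-4g. \tag{30}$$

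By (25), the next stage contributes at most $1/8$ in absolute value to $E_{v_i}$. Thus either of $V_0>\theta+1/4$ and $V_0<\theta-1/4$ would violate (30). This proves the first claim.

Consider a gate $l\leftarrow I$ whose input levels sum to $y$, with $|y|\le4g$. If $u_l+y>\kappa$, then $u_l\ge-4g$ and the gate's profile is at its maximum. The choice of its height gives $E_l\ge1$. If $u_l+y<-\kappa$, then likewise $E_l\le-1$. Both cases violate (30), so

$$|u_l+y|\le\kappa. \tag{31}$$

Assume inductively that $|V_{i-1}|\le5/2$. Applying (31) to the gates of stage $i$ in order gives $|u_{y_j}+2u_{y_{j-1}}|\le3\kappa$, and hence

$$|u_{y_j}-(-2)^jV_{i-1}|\le3\kappa(2^j-1).$$

At each application the input sum is at most $5g/2+1\le4g$ in absolute value, as required. Since $r$ is even, we obtain (27). We also obtain $|u_{w'}+W_i|\le\kappa$.

Now put

$$H(v)=\varphi_0(v)+\varphi_+(v+W_i)+\varphi_-(v-W_i).$$

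This function is nondecreasing and $5$-Lipschitz, $H-\varphi_0$ is nondecreasing, and $H(0)=2\sin\bar W_i$. Moreover $|H(V_i)-E_{v_i}|\le1/8+2\kappa$.

The first part of (30) gives $H(V_i)\ge-1/2$, which forces $V_i\ge-5/2$. The second part then gives $H(V_i)\le1/2$, which forces $V_i\le5/2$. This completes the induction.

If $\sin\bar W_i\ge0.9$, then $H(0)-H(V_i)\ge1.3$, so $V_i\le-0.26$. The other half of (28) is symmetric. Finally $\varphi_0(V_i)=V_i$, so $|\Phi_i-V_i|\le3\kappa$. ∎

**Proof of Theorem 3.** (a) Choose certifying prices for each term of the sequence. By (10), (24) and (29), a gradual step changes each $\Phi_i$ by at most $5\kappa$. By Lemma 5, it changes each $V_i$ by at most $11\kappa$, and each $W_i$ by at most $11\kappa g+0.06=0.17$.

A *swing* of $V_i$ is a time interval with $V_i\le-1/4$ at one end and $V_i\ge1/4$ at the other. We count swings with disjoint interiors. The whole sequence is a swing of $V_0$.

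During a swing of $V_{i-1}$, (27) shows that $\bar W_i$ moves from one end of $[-z_*,z_*]$ to the other, in steps of at most $0.17$. This interval contains $\mu+1$ points at which the sine alternates between $1$ and $-1$. When $\bar W_i$ first reaches or passes such a point, it is within $0.17$ of it, and $\cos0.17>0.9$. By (28), $V_i$ makes at least $\mu$ swings during that swing of $V_{i-1}$. Therefore $V_k$ makes at least $\mu^k$ swings.

Each of them changes $\Phi_k$ by at least $1/2-6\kappa\ge1/4$. It thus changes the total rate on the route $\{v_k\}$ by at least $\Delta N_k/(4\kappa)$. That route has at most $JN_k$ sources, so one of them has total variation at least

$$\frac{\Delta\,\mu^k}{4\kappa J}\ge\varepsilon\,(g/8)^k.$$

By (23) and (26), this exceeds $n^a$ for all large $k$.

(b) If $|V_{i-1}|\ge1/4$, then $\bar W_i=z_*\operatorname{sign}V_{i-1}$ by (27). By (28), $|V_i|\ge1/4$ and

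$$\operatorname{sign}V_i=-\sin(z_*)\operatorname{sign}V_{i-1}.$$

Thus $\theta=-1$ and $\theta=1$ give values of $V_k$ with opposite signs and absolute value at least $1/4$. The corresponding values of $\Phi_k$ differ, and so do the rates on $S(v_k)$. Every route lies within one stage or two consecutive stages, so $l_1=v_k$ is at distance at least $k$ from $v_0$. By (26), $k=\Omega(\log n)$. ∎
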